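\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Covert Scaling Constant\\ for Additive-Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider covert communication over a memoryless additive-noise channel whose output is observed by both the receiver and the eavesdropper. Under integrability conditions on the density $p$ of the noise $Z$, Bouette, Luzzi, and Wang showed that the square-root scaling constant is at most $\sqrt{2\Var[\ln p(Z)]}$, and that equality holds under three further assumptions. We give a short, self-contained proof of both statements. It keeps the integrability conditions but needs only one of the three assumptions: that, for arbitrarily small $\gamma>0$, some input produces an output density proportional to $p^{1-\gamma}$. Under these hypotheses, the same proof shows that a key of $O(n^{2/5})$ nats suffices at blocklength $n$.
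\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n covert communication}, a message must reach its receiver while an eavesdropper remains unsure whether anything was sent. On many channels, the number of nats that can be conveyed in this way grows like the square root of the blocklength $n$. This law was found for Gaussian noise in \cite{bash}. Its scaling constant $L$ was determined for discrete memoryless channels (DMCs) and for Gaussian noise in \cite{wwz}, and the length of the secret key was studied in \cite{bloch}.

After treating generalized Gaussian noise in \cite{blw23}, Bouette, Luzzi, and Wang \cite{blw} considered additive noise $Z$ with a general probability density function (PDF) $p$, the receiver and the eavesdropper seeing the same output. Under integrability conditions they proved that $L\le\sqrt{2\Var[\ln p(Z)]}$. They proved equality if, in addition, $p$ is bounded, $p\ln p$ is uniformly continuous on the support of $p$, and, for all small $\gamma>0$, some input produces an output PDF proportional to $p^{1-\gamma}$.

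Their converse reduces the problem to one channel use, maximizes entropy under a divergence constraint, and matches the parameter $\gamma$ to the blocklength by a continuity argument. Uniform noise is treated separately. Their codes also use a $\gamma$ that shrinks with $n$, and the main difficulty is to show that the variance of the single-letter information density then vanishes. This is done with L\'evy's convergence theorem and a uniform convergence theorem for equicontinuous families. A further argument bounds the key length.

In this paper we prove both results without these steps. The converse is one application of Jensen's inequality to the whole output block. For achievability we keep $\gamma$ \emph{fixed}, use the corresponding input on a fraction of order $1/\sqrt n$ of the channel uses, and let $\gamma$ tend to zero only at the end. The log-likelihood ratio is then a sum of about $\sqrt n$ copies of one fixed random variable, and a single moment bound gives both reliability and covertness. Boundedness and uniform continuity are never used. Under the remaining hypotheses, the codes need a key of $O(n^{2/5})$ nats. The bounds in \cite{blw} are $O(n)$ in general and $o(\sqrt n)$ for Gaussian and exponential noise.

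The tools are known ones. The formula for $L$ and the densities proportional to $p^{1-\gamma}$ are taken from \cite{blw}. Our Jensen step in the converse is the Donsker--Varadhan inequality \cite{dv}, which Qi and Koch \cite{qikoch} use for a covert converse on fading channels, with the divergence reversed. Sparse inputs, and likelihood ratios taken against the noise, come from the work on DMCs \cite{wwz,bloch}. The closest precedent for our route is \cite[Theorems~2 and~4]{wwz}, where a variance formula for certain DMCs is derived from sparse inputs. Such inputs were also used for Rayleigh fading in \cite{tsb} and for Gaussian noise in \cite{ktb}. The decoder is Shannon's threshold decoder \cite{shannon}, and the averaging over codebooks in the covertness bound follows \cite{hayashi,houkramer}. Our contribution is to combine these tools so that the analytic difficulties of \cite{blw} do not arise. The proofs of the two theorems invoke none of these works.

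Section~\ref{sec:setup} describes the model. Sections~\ref{sec:upper} and~\ref{sec:tight} prove the upper bound and its tightness. Section~\ref{sec:example} treats an unbounded noise PDF, Section~\ref{sec:key} records the key length, and Section~\ref{sec:remarks} contains some closing remarks.

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{blw}, with information measured in nats. The channel is
\begin{equation}\label{eq:channel}
Y_i=X_i+Z_i,\qquad i=1,\dots,n,
\end{equation}
where the $Z_i$ are independent and identically distributed (i.i.d.) copies of a real random variable $Z$ with PDF $p$. We take $p$ to be finite and Borel measurable, and write $p(z^n)=\prod_i p(z_i)$.

The message $\mathsf M$ and the key $\mathsf K$ are uniform on finite sets $\cM$ and $\cK$, and $\mathsf M$, $\mathsf K$, $Z^n$ are independent. A code maps $(\mathsf M,\mathsf K)$ to the input $X^n$, and $(Y^n,\mathsf K)$ to an estimate of $\mathsf M$. Fix $\Delta>0$. We call a code \emph{covert} if
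\begin{equation}\label{eq:covert}
D(P_{Y^n}\|P_{Z^n})\le\Delta,
\end{equation}
where $D$ is the Kullback--Leibler divergence and $P_{Y^n}$ is averaged over message and key. Let $A_n(\Delta,\epsilon)$ be the largest $\ln|\cM|$ among covert codes of length $n$ with average error probability at most $\epsilon$. The scaling constant is
\begin{equation}
L\triangleq\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{\sqrt{n\Delta}}.
\end{equation}

Integrals involving $p$ are taken over the set where $p>0$. The three integrability conditions of \cite{blw} are together equivalent to the following one: for some $\zeta\in(0,1)$,
\begin{equation}\label{eq:int}
\int\bigl(p+p^\zeta\bigr)\bigl(1+(\ln p)^4\bigr)\dd z<\infty.
\end{equation}
In particular, the entropy $h(Z)=-\E[\ln p(Z)]$ is finite. Define
\begin{align}
s(z)&\triangleq-\ln p(z)-h(Z),\\
V&\triangleq\E[s(Z)^2]=\Var[\ln p(Z)],\\
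\phi(\gamma)&\triangleq\E\bigl[e^{\gamma s(Z)}\bigr].
\end{align}

\begin{lemma}\label{lem:phi}
Suppose \eqref{eq:int} holds. For $\gamma\in[0,1-\zeta]$, we have $\E[s(Z)^4e^{\gamma s(Z)}]<\infty$ and $\phi'(\gamma)=\E[s(Z)e^{\gamma s(Z)}]$. As $\gamma\downarrow0$,
\begin{equation}\label{eq:taylor}
\phi(\gamma)=1+\frac{V\gamma^2}{2}+o(\gamma^2),\qquad \phi'(\gamma)=V\gamma+o(\gamma).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For these $\gamma$ we have $p^{1-\gamma}\le p+p^\zeta$. Hence $pe^{\gamma s}(1+s^4)$ is at most a constant, independent of $\gamma$, times the integrand in \eqref{eq:int}. By dominated convergence, $\phi$ can be differentiated twice under the expectation, and $\phi''$ is continuous. Finally, $\phi(0)=1$, $\phi'(0)=0$, and $\phi''(0)=V$.
\end{IEEEproof}

\section{The Upper Bound on $L$}\label{sec:upper}

The first result is \cite[Theorem~1]{blw}.

\begin{theorem}\label{thm:upper}
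If the noise PDF of the channel \eqref{eq:channel} satisfies \eqref{eq:int}, then $L\le\sqrt{2V}$.
\end{theorem}

We deduce it from a bound that holds at every blocklength.

\begin{lemma}\label{lem:dv}
Suppose \eqref{eq:int} holds. For every covert code and every $\gamma\in(0,1-\zeta]$,
\begin{equation}\label{eq:dv}
I(X^n;Y^n)\le\frac{\Delta+n\ln\phi(\gamma)}{\gamma}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $I=I(X^n;Y^n)$ and $\delta=D(P_{Y^n}\|P_{Z^n})$. Both are finite, since the code is finite and covert. In particular, $p(Y^n)>0$ almost surely. Let $p_{Y^n}$ be the output PDF and $T=\sum_i s(Y_i)$. Then
\begin{equation*}
T=\sum_{i=1}^n s(Z_i)+\ln\frac{p(Z^n)}{p_{Y^n}(Y^n)}+\ln\frac{p_{Y^n}(Y^n)}{p(Y^n)}.
\end{equation*}
As $p(Z^n)=p(Y^n-X^n)$ is the conditional PDF of the output, the three terms have means $0$, $I$, and $\delta$. By Jensen's inequality,
\begin{align*}
\gamma(I+\delta)-\delta
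&=\E\left[\ln\frac{e^{\gamma T}p(Y^n)}{p_{Y^n}(Y^n)}\right]\\
&\le\ln\int e^{\gamma\sum_i s(y_i)}p(y^n)\dd y^n=n\ln\phi(\gamma).
\end{align*}
Since $0\le\delta\le\Delta$, this gives \eqref{eq:dv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
For a covert code with error probability at most $\epsilon<1$, Fano's inequality gives
\begin{equation*}
(1-\epsilon)\ln|\cM|-\ln2\le I(\mathsf M;Y^n|\mathsf K)\le I(X^n;Y^n).
\end{equation*}
Fix $t>0$ and apply Lemma~\ref{lem:dv} with $\gamma=t\sqrt{\Delta/n}$. By \eqref{eq:taylor}, $n\ln\phi(\gamma)\to Vt^2\Delta/2$, so
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{\sqrt{n\Delta}}\le\frac1{1-\epsilon}\left(\frac1t+\frac{Vt}{2}\right).
\end{equation}
The infimum of $1/t+Vt/2$ over $t>0$ is $\sqrt{2V}$, also when $V=0$. It remains to let $\epsilon\downarrow0$.
\end{IEEEproof}

\section{Tightness of the Bound}\label{sec:tight}

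For $\gamma\in(0,1-\zeta]$, consider the PDF
\begin{equation}
q_\gamma\triangleq\frac{p^{1-\gamma}}{\int p^{1-\gamma}\dd z}=\frac{p\,e^{\gamma s}}{\phi(\gamma)}.
\end{equation}

\begin{assumption}\label{ass}
There are arbitrarily small $\gamma>0$ for which some random variable $U$, independent of $Z$, is such that $U+Z$ has PDF $q_\gamma$.
\end{assumption}

This is implied by part~3) of \cite[Assumption~1]{blw}, so the next theorem contains \cite[Theorem~2]{blw}.

\begin{theorem}\label{thm:tight}
If the noise PDF of the channel \eqref{eq:channel} satisfies \eqref{eq:int} and Assumption~\ref{ass}, then $L=\sqrt{2V}$.
\end{theorem}

We first construct codes from a fixed input $U$.

\begin{lemma}\label{lem:code}
Let $U$ be independent of $Z$, and let $U+Z$ have a PDF $q$ that vanishes wherever $p$ does. Put
\begin{equation*}
W=\ln\frac{p(Z)}{p(U+Z)},\qquad \chi=\int\frac{(q-p)^2}{p}\dd z.
\end{equation*}
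Suppose that $\E[W^4]<\infty$ and $d\triangleq\E[W]>0$, and that $c>0$ satisfies $c^2\chi<2\Delta$. Then, for all large $n$, there is a covert code with error probability at most $n^{-1/2}$ and
\begin{equation}\label{eq:sizes}
|\cM|=\bigl\lceil e^{cd\sqrt n-2n^{2/5}}\bigr\rceil,\qquad |\cK|=\bigl\lceil e^{4n^{2/5}}\bigr\rceil.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Set $\alpha=c/\sqrt n$, $\mu=cd\sqrt n$, and $a=n^{2/5}$, with $n$ so large that $\alpha<1$. Draw all symbols of the codewords $X^n(m,k)$ independently, each distributed as $BU$, where $B$ is Bernoulli$(\alpha)$ and independent of $(U,Z)$. When averaging over this codebook we may assume, by symmetry, that $(m,k)=(1,1)$ is sent.

The outputs $Y_i$ are then i.i.d.\ with PDF
\begin{equation*}
(1-\alpha)p+\alpha q=p\,(1+\alpha r),\qquad r\triangleq q/p-1,
\end{equation*}
where $r\ge-1$, $\int pr\dd z=0$, and $\int pr^2\dd z=\chi$. Define
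\begin{equation*}
\Lambda_{m,k}=\frac{p\bigl(Y^n-X^n(m,k)\bigr)}{p(Y^n)},\qquad R=\prod_{i=1}^n\bigl(1+\alpha r(Y_i)\bigr).
\end{equation*}
Every unsent codeword is independent of the sent codeword and the output. Therefore, for $(m,k)\ne(1,1)$,
\begin{equation}\label{eq:unsent}
\E\bigl[\Lambda_{m,k}\,\big|\,X^n(1,1),Y^n\bigr]=R.
\end{equation}
Integrating against the PDF of $Y^n$ gives
\begin{gather}
\E[R]=(1+\alpha^2\chi)^n\le e^{2\Delta},\qquad \E[1/R]=1,\label{eq:R}\\
\E[\ln R]=n\int p\,(1+\alpha r)\ln(1+\alpha r)\dd z\le\frac{c^2\chi}{2(1-\alpha)}.\label{eq:lnR}
\end{gather}
The last step uses Taylor's bound $(1+u)\ln(1+u)\le u+\frac{u^2}{2(1-\alpha)}$, valid for $u\ge-\alpha$.

For the sent codeword,
\begin{equation*}
S\triangleq\ln\Lambda_{1,1}=\sum_{i=1}^n\ln\frac{p(Z_i)}{p(Y_i)}
\end{equation*}
is a sum of $n$ independent copies of $BW$, so its mean is $n\alpha d=\mu$. The second and fourth central moments $m_2$, $m_4$ of $BW$ are $O(\alpha)$, because $W$ does not depend on $n$. Hence
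\begin{equation}\label{eq:fourth}
\E\bigl[(S-\mu)^4\bigr]=nm_4+3n(n-1)m_2^2=O(n).
\end{equation}

\emph{Reliability.} Knowing the key $k$, the decoder outputs the unique $m$ with $\Lambda_{m,k}>e^{\mu-a}$, or a fixed message if there is no such unique $m$. Let $\epsilon_{\mathsf C}$ be the error probability of the codebook. The union bound, Markov's inequality, and \eqref{eq:unsent} give
\begin{align}
\E[\epsilon_{\mathsf C}]&\le\mathbb P\{S\le\mu-a\}+(|\cM|-1)\,e^{a-\mu}\,\E[R]\nonumber\\
&\le\frac{\E[(S-\mu)^4]}{a^4}+e^{2\Delta-a}=O(n^{-3/5}),\label{eq:error}
\end{align}
where we used $|\cM|-1\le e^{\mu-2a}$, \eqref{eq:R}, and \eqref{eq:fourth}.

\emph{Covertness.} Let $\delta_{\mathsf C}$ be the divergence in \eqref{eq:covert} for the codebook, and let $N=|\cM||\cK|\ge e^{\mu+2a}$. The likelihood ratio of the output against pure noise is the average of the $\Lambda_{m,k}$. By Jensen's inequality, applied conditionally on $(X^n(1,1),Y^n)$, and by \eqref{eq:unsent},
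\begin{equation*}
\E[\delta_{\mathsf C}]=\E\biggl[\ln\frac1N\sum_{m,k}\Lambda_{m,k}\biggr]\le\E\biggl[\ln\Bigl(R+\frac{e^S}{N}\Bigr)\biggr].
\end{equation*}
Put $G=\max\{S-\mu-a,0\}$. Then $e^S/N\le e^{G-a}$ and $0\le G\le(S-\mu)^4/a^3$, so
\begin{align*}
\ln\Bigl(R+\frac{e^S}{N}\Bigr)&\le G+\ln(R+e^{-a})\\
&\le\frac{(S-\mu)^4}{a^3}+\ln R+\frac{e^{-a}}{R}.
\end{align*}
Taking expectations and using \eqref{eq:R}--\eqref{eq:fourth}, we obtain
\begin{equation}\label{eq:div}
\E[\delta_{\mathsf C}]\le\frac{c^2\chi}{2}+O(n^{-1/5}).
\end{equation}

\emph{Choice of the codebook.} By Markov's inequality, \eqref{eq:error}, and \eqref{eq:div}, the probability that $\epsilon_{\mathsf C}>n^{-1/2}$ or $\delta_{\mathsf C}>\Delta$ is at most $c^2\chi/(2\Delta)+o(1)$. This is less than one for large $n$, so some codebook avoids both events.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
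By Theorem~\ref{thm:upper} we need only show $L\ge\sqrt{2V}$. If $V=0$, the code with a single all-zero codeword does this, so let $V>0$.

Take $\gamma\le(1-\zeta)/2$ and $U$ as in Assumption~\ref{ass}, so that $q=q_\gamma$. By Lemma~\ref{lem:phi}, both terms of $W=s(U+Z)-s(Z)$ have finite fourth moments, and
\begin{align*}
d&=\int q_\gamma s\dd z=\frac{\phi'(\gamma)}{\phi(\gamma)}=V\gamma+o(\gamma),\\
\chi&=\int\frac{q_\gamma^2}{p}\dd z-1=\frac{\phi(2\gamma)}{\phi(\gamma)^2}-1=V\gamma^2+o(\gamma^2).
\end{align*}
For small $\gamma$ both are positive, and Lemma~\ref{lem:code} gives $L\ge cd/\sqrt\Delta$ for every positive $c<\sqrt{2\Delta/\chi}$. Thus $L\ge d\sqrt{2/\chi}$. The right-hand side tends to $\sqrt{2V}$ as $\gamma\downarrow0$ along the values allowed by Assumption~\ref{ass}.
\end{IEEEproof}

\section{An Example}\label{sec:example}

The examples of \cite{blw} carry over, since our hypotheses are implied by theirs. We add one with an unbounded PDF, for which \cite{blw} gives only the upper bound. Let $Z$ have the gamma PDF
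\begin{equation*}
p(z)=\frac{z^{\kappa-1}e^{-z}}{\Gamma(\kappa)},\qquad z>0,
\end{equation*}
with shape $\kappa\in(0,1)$. Condition \eqref{eq:int} holds for every $\zeta\in(0,1)$.

The PDF $q_\gamma$ is again gamma, with rate $\lambda=1-\gamma<1$ and shape $\kappa'=\kappa+\gamma(1-\kappa)>\kappa$. By the identity $\ln(1+t/\lambda)=\int_0^\infty(1-e^{-tx})e^{-\lambda x}x^{-1}\dd x$, the ratio of the Laplace transforms of $q_\gamma$ and $p$ is
\begin{equation}\label{eq:laplace}
\frac{(1+t)^\kappa}{(1+t/\lambda)^{\kappa'}}=\exp\left(-\int_0^\infty(1-e^{-tx})\,\nu(x)\dd x\right),
\end{equation}
where $\nu(x)=(\kappa'e^{-\lambda x}-\kappa e^{-x})/x$. Whenever $\nu\ge0$ and $\int_0^\infty\min\{1,x\}\nu(x)\dd x<\infty$, as is the case here, the right-hand side of \eqref{eq:laplace} is the Laplace transform of a nonnegative random variable $U$ \cite[Section~XIII.7]{feller}. So Assumption~\ref{ass} holds.

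Let $\psi$ be the digamma function. We have $V=\Var[Z+(1-\kappa)\ln Z]$, where $\Var[Z]=\kappa$, $\Var[\ln Z]=\psi'(\kappa)$, and the covariance of $Z$ and $\ln Z$ is $\kappa\psi(\kappa+1)-\kappa\psi(\kappa)=1$. Theorem~\ref{thm:tight} yields
\begin{equation}
L=\sqrt2\,\sqrt{2-\kappa+(1-\kappa)^2\psi'(\kappa)},\qquad 0<\kappa<1.
\end{equation}

\section{A Bound on the Key Length}\label{sec:key}

Lemma~\ref{lem:code} already specifies the key, which gives the following strengthening of \cite[Propositions~1 and~2]{blw}.

\begin{proposition}\label{prop:key}
If $p$ satisfies \eqref{eq:int} and Assumption~\ref{ass}, then there is a sequence of covert codes with vanishing error probability such that
\begin{equation*}
\frac{\ln|\cM|}{\sqrt{n\Delta}}\to\sqrt{2V},\qquad \ln|\cK|=O(n^{2/5}).
\end{equation*}
\end{proposition}

\begin{IEEEproof}
For each $n\ge2$, consider the covert codes with error probability at most $n^{-1/2}$ and $|\cK|\le\lceil e^{4n^{2/5}}\rceil$. Choose one with the most messages; by Fano's inequality and Lemma~\ref{lem:dv}, the maximum is finite. These requirements involve neither $\gamma$ nor $c$, and every code used in the proof of Theorem~\ref{thm:tight} meets them. The limit inferior of $\ln|\cM|/\sqrt{n\Delta}$ is therefore at least $\sqrt{2V}$. By \eqref{eq:limsup}, the limit superior is at most $\sqrt{2V}$.
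\end{IEEEproof}

\section{Concluding Remarks}\label{sec:remarks}

The achievability proof is short because of the order of the limits. When $\gamma$ shrinks with $n$, one has to show that $\ln p(U+Z)$ approaches $\ln p(Z)$ in mean square, and this is where \cite{blw} uses the regularity of $p$. When $\gamma$ is fixed, the two need not be close: their difference enters the sum only with probability $\alpha$, and its moments need only be finite.

Assumption~\ref{ass} cannot simply be deleted from Theorem~\ref{thm:tight}. The PDF $p(z)=2z$ on $(0,1)$ satisfies \eqref{eq:int} and has $V>0$. However, any nonzero codeword sends the output outside $[0,1]^n$ with positive probability, so $L=0$. We have not determined exactly which noise distributions satisfy $L=\sqrt{2V}$, and we do not claim that the exponent $2/5$ in Proposition~\ref{prop:key} is the best possible.

\end{document}
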